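\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate]{label=(\roman*)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\cX}{\mathcal X}
\newcommand{\cU}{\mathcal U}
\newcommand{\cO}{\mathcal O}
\newcommand{\xk}{x^{(k)}}
\newcommand{\xz}{x^{(0)}}
\newcommand{\steps}{[\underline\alpha,\bar\alpha]}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\prox}{prox}
\newcommand{\proofin}[1]{\begin{proof}See Appendix~\ref{#1}.\end{proof}}

\title{\bf A Short Convergence Proof for Automatic\\ Differentiation with Time-Varying Updates}
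\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mehmood and Ochs showed that the derivatives of a time-varying iterative process converge, at a linear rate, to the derivative of its limit. They proved this for general update maps, and for proximal gradient descent and FISTA on partly smooth problems. We give a shorter, self-contained proof of these results. For general updates, one inequality yields both the convergence and the rate. For the proximal methods, we apply the classical implicit function theorem at the solution, with the step size among the variables. No theorem on activity identification or partly smooth sensitivity is needed. The rate for non-convergent step sizes follows because the linearized updates are all self-adjoint in one inner product on the tangent space.
\end{abstract}

\section{Introduction}

Let $u\in\cU$ be a parameter and let $\cA_k\colon\cX\times\cU\to\cX$ be a sequence of update maps. They generate the process
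\begin{equation}\tag{$\mathcal R_k$}\label{eq:R}
x^{(k+1)}(u):=\cA_k(\xk(u),u)\,.
\end{equation}
Fix $u^*\in\cU$ and write $\xk:=\xk(u^*)$. Automatic differentiation (AD) computes $X_k:=D\xk(u^*)$ by the chain rule,
\begin{equation}\tag{$\mathcal{DR}_k$}\label{eq:DR}
X_{k+1}=D_x\cA_k(\xk,u^*)\,X_k+D_u\cA_k(\xk,u^*)\,.
\end{equation}
In bilevel optimization, \eqref{eq:R} approximates the solution $\psi(u)$ of a lower-level problem, and $X_k$ is used in place of $D\psi(u^*)$. One therefore needs to know whether $X_k\to D\psi(u^*)$, and how fast.

\subsection{Convergence of Derivative Iterates}

Gilbert \cite{Gil92} answered this question for a fixed update map, Griewank et al.\ \cite{GBC93} for varying preconditioners, and Beck \cite{Bec94} for a convergent sequence of maps. Convergence for FISTA \cite{BT09} on partly smooth problems was obtained in \cite{Rii20,MO22}.

Our subject is the result of Mehmood and Ochs \cite{MO25}, in which the maps $\cA_k$ need not converge. It consists of a general statement \cite[Theorems~5 and~7, Corollary~8]{MO25} and its versions for proximal gradient descent (PGD) and accelerated proximal gradient (APG) \cite[Theorems~16 and~21]{MO25}. All numbers and comparisons refer to the arXiv version of that paper.

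\subsection{Existing Proofs}

For general updates, \cite{MO25} splits the error recursion into three terms. Convergence is then imported from \cite{MO22}, and the rate comes from a second argument, which expands the recursion into a sum of matrix products. The later work \cite[Theorem~7]{MKO26} expands a scalar recursion in a similar way, for one globally contractive map.

Most of the effort in \cite{MO25} goes into the proximal methods. The identification theorems of Liang et al.\ \cite{LFP14,LFP17} place the iterates on the active manifold. A lemma on converging convex sets transfers non-degeneracy to the iterates, and the sensitivity theorem of Lewis \cite{Lew02} is applied at each of them. The resulting Jacobians are compared with those at the solution through Weingarten maps and a perturbation formula for pseudoinverses. Spectral bounds and fixed-point identities are taken from \cite{MO22}.

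\subsection{Contributions}

\begin{enumerate}
\item We obtain the general convergence theorem and its rate from the single inequality \eqref{eq:key}, and the factor $k$ in the published bound disappears (Theorem~\ref{thm:main}). The earlier proof of this part was already elementary, so the saving here is modest.
\item The main simplification concerns PGD and APG (Theorems~\ref{thm:PGD} and~\ref{thm:APG}). The update is jointly smooth in the point, the parameter and the step size near the solution, and the step sizes lie in a compact interval. This replaces the entire analysis along the iterates. We start from the definition of partial smoothness and use only textbook results.
\item We exhibit one norm that is adapted to all step sizes at once (Lemma~\ref{lem:norm}). It gives the rate of PGD in terms of spectral radii. Linear convergence of the iterates becomes a conclusion, and one of the two positive definiteness assumptions of \cite{MO25} is no longer needed.
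\end{enumerate}
The printed statement of \cite[Theorem~21]{MO25} omits two hypotheses that its proof uses. We include them, and Remark~\ref{rem:APG} shows that neither can be dropped.

\subsection{Origin of the Tools}

The error identity \eqref{eq:error} is a regrouping of the one in \cite{MO25}. Comparison arguments for scalar recursions are standard \cite[Section~2.2]{Pol87}, and Corollary~\ref{cor:local} uses Ostrowski's point-of-attraction argument \cite[Section~10.1]{OR70}.

To differentiate a proximal step, we solve its tangential optimality condition and verify the rest by separation. This method goes back to Lewis \cite[Section~5]{Lew02} and Daniilidis et al.\ \cite{DHM06}; see also \cite[Theorem~5.5]{LL18}. The closest version is that of Bareilles et al.\ \cite[Theorem~3.1]{BIM23}, for a fixed step size and no parameter. Separation is also used in \cite[Appendix~C.1]{MO25}.

The form of the linearized update and the eigenvalue analysis of APG appear in \cite[Section~4]{LFP17}. The symmetry used in Lemma~\ref{lem:norm} is classical for preconditioned linear solvers \cite[Section~9.2]{Saa03}. Our contribution is the shorter route through these ideas.

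\subsection{Notation}

The spaces $\cX$ and $\cU$ are Euclidean, $\rho(B)$ is the spectral radius of $B$, and $\aff$ and $\ri$ denote affine hull and relative interior. For a $C^2$ embedded manifold $\cM\subset\cX$, we write $T_x\cM$ and $N_x\cM$ for the tangent and normal spaces, and $\Pi(x)$ for the orthogonal projection onto $T_x\cM$. The Riemannian gradient of $g(\cdot,u)|_{\cM}$ is $\nabla_{\cM}g$. Its Riemannian Hessian is given by $\nabla^2_{\cM}g\,w=\Pi(x)\,(D_x\nabla_{\cM}g)\,w$ for $w\in T_x\cM$, and is extended by zero on $N_x\cM$. Subgradients and regularity are those of \cite{RW98}.

\section{Differentiation of Time-Varying Iterations}\label{sec:general}

\subsection{Problem Setting}

Fix $x^*\in\cX$ and a linear map $X_*\colon\cU\to\cX$.

\begin{assumption}\label{ass:basic}
\begin{enumerate}
\item All $\cA_k$ are $C^1$ on a neighbourhood $V$ of $(x^*,u^*)$. We write $B_k:=D_x\cA_k(x^*,u^*)$.
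\item For every $k$, $\cA_k(x^*,u^*)=x^*$ and $B_kX_*+D_u\cA_k(x^*,u^*)=X_*$.
\item $\bar\rho:=\inf_{\norm{\cdot}}\limsup_{k\to\infty}\norm{B_k}<1$, where the infimum is over all operator norms induced by norms on $\cX$.
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:rho}
Condition (iii) covers both settings of \cite{MO25}. In the first, $\rho:=\limsup_k\norm{B_k}<1$ for a given induced norm, and then $\bar\rho\le\rho$. In the second, $B_k\to B$ with $\rho:=\rho(B)<1$. Then $\bar\rho=\rho$, since the spectral radius is the infimum of the induced norms.

By (ii), $X_*=(I-B_k)^{-1}D_u\cA_k(x^*,u^*)$ whenever the inverse exists. By (iii), it exists for all large $k$.
\end{remark}

\subsection{Automatic Differentiation}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:basic} hold, let $(\xk,u^*)\in V$ for all $k$, and put
\[
\Delta_k:=D\cA_k(\xk,u^*)-D\cA_k(x^*,u^*)\,.
\]
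Let $(X_k)$ satisfy \eqref{eq:DR}, with any $X_0$.
\begin{enumerate}
\item If $\Delta_k\to0$, then $X_k\to X_*$.
\item If $\Delta_k=\cO(q^k)$ for some $q\in(\bar\rho,1)$, then $X_k-X_*=\cO(q^k)$.
\end{enumerate}
\end{theorem}
\proofin{app:main}

\begin{remark}
Part (i) and Remark~\ref{rem:rho} give \cite[Theorem~5]{MO25}. The hypotheses of \cite[Theorem~7]{MO25} are $\xk-x^*=\cO(q_x^k)$ with $q_x<1$, and $\Delta_k=\cO(\norm{\xk-x^*})$. For $\delta\in(0,1-\rho)$ and $q:=\max(\rho+\delta,q_x)$, part (ii) then gives $\norm{X_k-X_*}\le Cq^k$. This implies the bound stated there,
\[
\norm{X_k-X_*}\le C_1(k-K)q^{k-K}+C_2(\rho+\delta)^{k-K}\qquad(k\ge K)\,,
\]
with $C_1=C_2=C$ and any $K$. The second setting of Remark~\ref{rem:rho} gives \cite[Corollary~8]{MO25}.
\end{remark}

When the Jacobians are equicontinuous, the hypotheses on the trajectory hold for every nearby starting point.

\begin{corollary}\label{cor:local}
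Let Assumption~\ref{ass:basic} hold and let the maps $D\cA_k(\cdot,u^*)$ be equicontinuous at $x^*$. Then, for $\xz$ close enough to $x^*$:
\begin{enumerate}
\item every $(\xk,u^*)$ is interior to $V$, $\xk-x^*=\cO(q^k)$ for all $q\in(\bar\rho,1)$, and $X_k\to X_*$;
\item if the maps $D\cA_k(\cdot,u^*)$ are Lipschitz near $x^*$, uniformly in $k$, then $X_k-X_*=\cO(q^k)$ for all $q\in(\bar\rho,1)$.
\end{enumerate}
\end{corollary}
\proofin{app:local}

\section{Differentiation of Proximal Methods}\label{sec:prox}

\subsection{Problem Setting}

We minimize $F(\cdot,u)$, where $F:=f+g$. Let $\cM\subset\cX$ be a $C^2$ manifold, let $\Omega\subset\cU$ be open, and let $(x^*,u^*)\in\cM\times\Omega$.

A proper lower semicontinuous function $g$ on $\cX\times\cU$ is \emph{partly smooth} relative to $\cM\times\Omega$ \cite{Lew02} if its restriction to this set is $C^2$ and the following hold at each $(x,u)\in\cM\times\Omega$: $g$ is regular and $\partial g(x,u)\ne\emptyset$; the set $\aff\partial g(x,u)$ is a translate of $N_x\cM\times\{0\}$; and $\partial g$ is continuous relative to $\cM\times\Omega$.

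\begin{assumption}[Non-degenerate Partly Smooth Problem]\label{ass:ps}\leavevmode
\begin{enumerate}
\item $f$ is $C^2$ and $g$ is partly smooth relative to $\cM\times\Omega$. For $u\in\Omega$, both $f(\cdot,u)$ and $g(\cdot,u)$ are convex and $\nabla_xf(\cdot,u)$ is $L$-Lipschitz.
\item $0\in\ri\partial_xF(x^*,u^*)$, that is, $v^*:=-\nabla_xf(x^*,u^*)\in\ri\partial_xg(x^*,u^*)$.
\item $S:=\nabla^2_{\cM}F(x^*,u^*)$ is positive definite on $T:=T_{x^*}\cM$.
\end{enumerate}
\end{assumption}

These are Assumptions 3.1, 3.3 and 3.2(i) of \cite{MO25}. For rates we add the same regularity as that paper does.

\begin{assumption}[Lipschitz Derivatives]\label{ass:lip}
The manifold $\cM$ is $C^3$, and the maps $\nabla_x^2f$, $D_u\nabla_xf$, $\nabla_{\cM}g$, $\nabla^2_{\cM}g$ and $D_u\nabla_{\cM}g$ are Lipschitz near $(x^*,u^*)$.
\end{assumption}

Fix $0<\underline\alpha\le\bar\alpha<2/L$, step sizes $\alpha_k\in\steps$ and momentum parameters $\beta_k\in[0,1]$. Starting from $x^{(-1)}=\xz$, the algorithm is
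\begin{equation}\label{eq:alg}
\begin{aligned}
x^{(k+1)}(u)&:=\cA_{\alpha_k}\big((1+\beta_k)\xk(u)-\beta_kx^{(k-1)}(u),\,u\big)\,,\\
\cA_\alpha(y,u)&:=\prox_{\alpha g(\cdot,u)}\big(y-\alpha\nabla_xf(y,u)\big)\,.
\end{aligned}
\end{equation}
The quantities $\xz$, $\alpha_k$ and $\beta_k$ are held fixed when differentiating in $u$. By convexity,
\begin{equation}\label{eq:opt}
x=\cA_\alpha(y,u)\quad\Longleftrightarrow\quad\frac{y-x}{\alpha}-\nabla_xf(y,u)\in\partial_xg(x,u)\,.
\end{equation}

\subsection{The Update Map}

Write $\Pi:=\Pi(x^*)$ and $H:=\nabla^2_xf(x^*,u^*)$, so that $0\preceq H\preceq LI$.

\begin{lemma}[Joint Smoothness]\label{lem:smooth}
Under Assumption~\ref{ass:ps}, there is a closed ball $V$ centred at $(x^*,u^*)$ with the following properties.
\begin{enumerate}
\item The map $(y,u,\alpha)\mapsto\cA_\alpha(y,u)$ is $C^1$ and $\cM$-valued on a neighbourhood of $V\times\steps$.
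\item The operator $W:=S-\Pi H|_T$ on $T$ is positive semidefinite, and
\begin{equation}\label{eq:J}
J_\alpha:=D_y\cA_\alpha(x^*,u^*)=(I+\alpha W)^{-1}\,\Pi\,(I-\alpha H)\,.
\end{equation}
\item If Assumption~\ref{ass:lip} also holds, the derivative of the map in (i) is Lipschitz on $V\times\steps$.
\end{enumerate}
\end{lemma}
\proofin{app:smooth}

In general, the spectral radii of a family of matrices do not control its products. For the family $(J_\alpha)$ they do.

\begin{lemma}[A Common Norm]\label{lem:norm}
Under Assumption~\ref{ass:ps}, the eigenvalues of $J_\alpha$ are real and lie in $(-1,1)$ for every $\alpha\in\steps$. For each $\varepsilon>0$ there is an induced norm such that
\[
\norm{J_\alpha}\le\max(\rho(J_\alpha),\varepsilon)\qquad\text{for all }\alpha\in\steps\,.
\]
\end{lemma}
\proofin{app:norm}

\subsection{Implicit Differentiation}

By \eqref{eq:opt}, the fixed points of $\cA_\alpha(\cdot,u)$ are the minimizers of $F(\cdot,u)$, whatever the value of $\alpha$. Choose one $\alpha\in\steps$. Since $I-J_\alpha$ is invertible, the implicit function theorem gives a $C^1$ map $\psi$ near $u^*$ such that $\psi(u^*)=x^*$ and $\psi(u)\in\cM$ is an isolated fixed point. The set of minimizers is convex, so $\psi(u)$ is the unique minimizer.

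Thus $\psi(u)=\cA_\alpha(\psi(u),u)$ for every $\alpha$. Differentiating gives
\begin{equation}\label{eq:common}
D\psi(u^*)=J_\alpha D\psi(u^*)+D_u\cA_\alpha(x^*,u^*)\qquad\text{for all }\alpha\in\steps\,.
\end{equation}

\subsection{Proximal Gradient Descent}

\begin{theorem}\label{thm:PGD}
Let Assumption~\ref{ass:ps} hold, let $\beta_k=0$, and let $\alpha_k\in\steps$ be arbitrary. Then $\rho_*:=\limsup_k\rho(J_{\alpha_k})<1$, and for $\xz$ close enough to $x^*$:
\begin{enumerate}
\item every $\xk(\cdot)$ is differentiable at $u^*$, $\xk-x^*=\cO(q^k)$ for all $q\in(\rho_*,1)$, and $D\xk(u^*)\to D\psi(u^*)$;
\item under Assumption~\ref{ass:lip}, $D\xk(u^*)-D\psi(u^*)=\cO(q^k)$ for all $q\in(\rho_*,1)$.
\end{enumerate}
\end{theorem}
\proofin{app:PGD}

\begin{remark}
\begin{enumerate}
\item Part (ii) is linear convergence with rate $\rho_*$, which implies the rate $\max(q_x,\rho_*)$ of \cite[Theorem~16]{MO25}. As in the bound of \cite[Theorem~7]{MO25}, a rate allows an arbitrarily small increase of the base. This is unavoidable: for $f=ux^2/2$, $g=0$, $u^*=1$ and $\alpha_k=1/2$, one has $q_x=\rho_*=1/2$ and $D\xk(u^*)=-k2^{-k}\xz$.
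\item The recursion estimate used in \cite{MO25} yields a limit superior of norms, whereas the rate stated there involves spectral radii. Lemma~\ref{lem:norm} supplies the norm that connects the two.
\end{enumerate}
\end{remark}

\subsection{Accelerated Proximal Gradient}

In the variable $z=(x_1,x_2)$, the update \eqref{eq:alg} and its Jacobian at $z^*:=(x^*,x^*)$, $u=u^*$ are
\[
\cA_{\alpha,\beta}(z,u):=\big(\cA_\alpha((1+\beta)x_1-\beta x_2,u),\,x_1\big)\,,\qquad
J_{\alpha,\beta}:=\begin{bmatrix}(1+\beta)J_\alpha&-\beta J_\alpha\\ I&0\end{bmatrix}.
\]

\begin{theorem}\label{thm:APG}
Let Assumption~\ref{ass:ps} hold, and let $\alpha_k\to\alpha_*$ and $\beta_k\to\beta_*$ with
\begin{equation}\label{eq:stable}
\lambda_{\min}(J_{\alpha_*})>-\frac1{1+2\beta_*}\,.
\end{equation}
Then $\rho_*:=\rho(J_{\alpha_*,\beta_*})<1$. For $\xz$ close enough to $x^*$, conclusions (i) and (ii) of Theorem~\ref{thm:PGD} hold with this $\rho_*$.
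\end{theorem}
\proofin{app:APG}

\begin{remark}\label{rem:APG}
Condition \eqref{eq:stable} is automatic when $\alpha_*\le1/L$, by \eqref{eq:eig} below. The statement of \cite[Theorem~21]{MO25} lists neither \eqref{eq:stable} nor Assumption~\ref{ass:ps}(iii), but its proof uses both through \cite[Theorem~20]{MO25}.

Without Assumption~\ref{ass:ps}(iii), the map $\psi$ need not be defined, as $f=g=0$ shows. To see that \eqref{eq:stable} cannot be omitted, take $f=(x-u)^2/2$, $g=0$, $\alpha_k=3/2$, $\beta_k=1$ and $\xz=x^*=u^*=0$. The iterates are constant. The derivative errors satisfy $e_{k+1}=-e_k+e_{k-1}/2$ with $e_0=e_{-1}=-1$, so $|e_k|$ grows like $((1+\sqrt3)/2)^k$.
\end{remark}

\section{Conclusion}

The guarantees of \cite{MO25} for general updates follow from one scalar inequality. Those for PGD and APG need two further facts, both established at the solution: the update is jointly smooth in its arguments and its step size, and its linearizations are self-adjoint on the tangent space in the inner product of the Riemannian Hessian.

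\appendix

\section{Preliminaries}

This section is needed only for the proximal methods, and Assumption~\ref{ass:ps} is in force. We use two rules of subdifferential calculus \cite[Corollaries~8.11 and~10.11]{RW98}. Let a proper lower semicontinuous $g$ be regular at $(x,u)$, with $\partial g(x,u)\neq\emptyset$. First, the horizon subdifferential $\partial^\infty g(x,u)$ is the recession cone of the closed convex set $\partial g(x,u)$. Second, if this cone contains no vector $(0,p)$ with $p\ne0$, then $\partial_xg(x,u)$ is the projection of $\partial g(x,u)$ onto $\cX$.

At $(x,u)\in\cM\times\Omega$ the recession cone lies in $N_x\cM\times\{0\}$, so the projection rule applies. Moreover, every $w\in\partial_xg(x,u)$ has tangential part $\nabla_{\cM}g(x,u)$, because $x$ minimizes $g(\cdot,u)-\scal w\cdot$ on $\cM$. The definition of partial smoothness therefore gives:
\begin{enumerate}[label=(P\arabic*)]
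\item $\partial_xg(x,u)$ is a nonempty closed convex set with affine hull $\nabla_{\cM}g(x,u)+N_x\cM$;
\item if $(x_j,u_j)\to(x^*,u^*)$ in $\cM\times\Omega$, then each $w\in\partial_xg(x^*,u^*)$ is the limit of some $w_j\in\partial_xg(x_j,u_j)$.
\end{enumerate}

\begin{lemma}\label{lem:sub}
Let $(x,u,v)\in\cM\times\Omega\times\cX$ be close enough to $(x^*,u^*,v^*)$. If $v\in\nabla_{\cM}g(x,u)+N_x\cM$, then $v\in\partial_xg(x,u)$.
\end{lemma}
\begin{proof}
Suppose that counterexamples $(x_j,u_j,v_j)$ converge to $(x^*,u^*,v^*)$. Let $p_j$ be the point of $\partial_xg(x_j,u_j)$ nearest to $v_j$, and put $n_j:=(v_j-p_j)/\norm{v_j-p_j}$. Then $n_j\in N_{x_j}\cM$ by (P1), and
\[
\scal{n_j}{w-v_j}\le0\qquad\text{for all }w\in\partial_xg(x_j,u_j)\,.
\]
A subsequence of $(n_j)$ converges to a unit vector $n\in N_{x^*}\cM$. By (P2), $\scal n{w-v^*}\le0$ for all $w\in\partial_xg(x^*,u^*)$. But $v^*$ is in the relative interior of this set, so by (P1) we may take $w=v^*+\varepsilon n$ with a small $\varepsilon>0$. This is a contradiction.
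\end{proof}

\section{Proofs of Section~\ref{sec:general}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
In case (i) put $q:=1$. In both cases, choose $r\in(\bar\rho,q)$ and a norm on $\cX$ with $\limsup_k\norm{B_k}<r$. By \eqref{eq:DR} and Assumption~\ref{ass:basic}(ii), the error $E_k:=X_k-X_*$ satisfies
\begin{equation}\label{eq:error}
E_{k+1}=D_x\cA_k(\xk,u^*)\,E_k+\Delta_k\begin{bmatrix}X_*\\ I\end{bmatrix}.
\end{equation}
From some index $K$ on, the coefficient of $E_k$ has norm at most $r$, since $\Delta_k\to0$, and the last term has norm at most $C(q-r)q^k$. Here $C$ is a suitable constant in case (ii), and any prescribed positive number in case (i). Hence
\begin{equation}\label{eq:key}
\norm{E_{k+1}}-Cq^{k+1}\le r\,\big(\norm{E_k}-Cq^k\big)\qquad(k\ge K)\,.
\end{equation}
It follows that $\norm{E_k}\le Cq^k+r^{k-K}\norm{E_K}$ for $k\geq K$. As $r<q$, this proves both claims.
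\end{proof}

\subsection{Proof of Corollary~\ref{cor:local}}\label{app:local}
\begin{proof}
Given $q\in(\bar\rho,1)$, choose a norm with $\limsup_k\norm{B_k}<q$. By equicontinuity, there are $K$ and a ball $\mathbb B$ centred at $x^*$, with $\mathbb B\times\{u^*\}$ interior to $V$, on which $\norm{D_x\cA_k(\cdot,u^*)}\le q$ for all $k\ge K$. The mean value inequality gives
\begin{equation}\label{eq:contract}
\norm{\cA_k(x,u^*)-x^*}\le q\norm{x-x^*}\qquad(x\in\mathbb B,\ k\ge K)\,.
\end{equation}
Fix one such $q$. The first $K$ maps are continuous and fix $x^*$, so $\xz,\dots,x^{(K)}\in\mathbb B$ when $\xz$ is close to $x^*$. By \eqref{eq:contract}, the whole sequence stays in $\mathbb B$ and converges to $x^*$. It therefore eventually lies in the ball belonging to any other $q\in(\bar\rho,1)$, and $\xk-x^*=\cO(q^k)$ for all of them.

Equicontinuity now gives $\Delta_k\to0$, and the Lipschitz condition gives $\Delta_k=\cO(q^k)$. Apply Theorem~\ref{thm:main}.
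\end{proof}

\section{Proofs of Section~\ref{sec:prox}}

\subsection{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}
\begin{proof}
Near $x^*$, write $\cM$ as a graph over $T$. This gives a parametrization $\varphi$, defined near $0\in T$ and as smooth as $\cM$, such that $\varphi(0)=x^*$ and $D\varphi(0)$ is the inclusion of $T$ in $\cX$.

Since $v^*\in\partial_xg(x^*,u^*)$, the $C^2$ function
\[
h(t):=g(\varphi(t),u^*)-\scal{v^*}{\varphi(t)}
\]
has a minimum at $0$. Thus $\nabla h(0)=0$ and $\nabla^2h(0)\succeq0$. We have $F(\varphi(t),u^*)=h(t)+\tilde f(\varphi(t))$, where $\tilde f:=f(\cdot,u^*)+\scal{v^*}{\cdot}$ has zero gradient at $x^*$. At a critical point, the Riemannian Hessian is the Hessian in the coordinates $t$. Hence $S=\nabla^2h(0)+\Pi H|_T$, that is, $W=\nabla^2h(0)\succeq0$.

\emph{Parts (i) and (ii).} The tangential part of \eqref{eq:opt} at $x=\varphi(t)$ is the equation $\Phi=0$, where
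\[
\Phi(t,y,u,\alpha):=D\varphi(t)^{\top}\big(\nabla_{\cM}g(\varphi(t),u)-v\big)\,,\qquad
v:=\frac{y-\varphi(t)}\alpha-\nabla_xf(y,u)\,.
\]
The map $\Phi$ is $C^1$ with values in $T$. For $u=u^*$ it equals $\nabla h(t)-D\varphi(t)^\top(v-v^*)$. Fix $a\in\steps$. At $(0,x^*,u^*,a)$ we have $v=v^*$, and therefore
\[
\Phi=0\,,\qquad D_t\Phi=W+a^{-1}I\succ0\,,\qquad D_y\Phi=-\Pi\,(a^{-1}I-H)\,.
\]
The implicit function theorem gives a $C^1$ solution $t(y,u,\alpha)$ of $\Phi=0$ near $(x^*,u^*,a)$, which vanishes at that point.

Along this solution, $(\varphi(t),u,v)$ is close to $(x^*,u^*,v^*)$. Since $\ker D\varphi(t)^\top=N_{\varphi(t)}\cM$, Lemma~\ref{lem:sub} gives $v\in\partial_xg(\varphi(t),u)$. By \eqref{eq:opt},
\[
\cA_\alpha(y,u)=\varphi(t(y,u,\alpha))\qquad\text{near }(x^*,u^*,a)\,.
\]
Formula \eqref{eq:J} is then $D_yt=-(D_t\Phi)^{-1}D_y\Phi$. As $a$ varies, these open neighbourhoods cover the compact set $\{(x^*,u^*)\}\times\steps$. Their union therefore contains $V\times\steps$ for a small closed ball $V$.

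\emph{Part (iii).} Put $\gamma:=\nabla_{\cM}g$. Differentiating $\gamma=\Pi(x)\gamma$ along $w\in T_x\cM$ gives
\[
(D_x\gamma)\,w=\nabla^2_{\cM}g\,w+(D\Pi(x)w)\,\gamma\,.
\]
Under Assumption~\ref{ass:lip}, the maps $\Pi(\cdot)$ and $D\varphi$ are $C^2$. It follows that $\gamma(\varphi(t),u)$ has a locally Lipschitz derivative in $(t,u)$, and hence so does $\Phi$ in all its variables. The solution $t$ is $C^1$, so $Dt=-(D_t\Phi)^{-1}D_{(y,u,\alpha)}\Phi$ is locally Lipschitz as well. After shrinking the neighbourhoods above, the derivative of $\varphi\circ t$ is locally Lipschitz on their union. It is thus Lipschitz on the compact set $V\times\steps$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:norm}}\label{app:norm}
\begin{proof}
The range of $J_\alpha$ lies in $T$, so its nonzero eigenvalues are those of $J_\alpha|_T$. Substituting $\Pi H|_T=S-W$ in \eqref{eq:J} gives
\[
J_\alpha|_T=I-(\alpha^{-1}I+W)^{-1}S\,.
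\]
Thus $SJ_\alpha|_T$ is symmetric. In other words, $J_\alpha|_T$ is self-adjoint for the inner product $\scal{\cdot}{S\,\cdot}$, which does not depend on $\alpha$. Its eigenvalues are therefore real, and its operator norm for the associated norm $\norm{\cdot}_S$ equals $\rho(J_\alpha)$.

If $J_\alpha w=bw$ for a unit vector $w\in T$, then \eqref{eq:J} gives
\begin{equation}\label{eq:eig}
b=\frac{1-\alpha\scal w{Hw}}{1+\alpha\scal w{Ww}}\,.
\end{equation}
The numerator exceeds $-1$ and the denominator is at least $1$, so $b>-1$. The denominator exceeds the numerator by $\alpha\scal w{Sw}>0$, so $b<1$.

Finally, choose $c>0$ with $\norm{J_\alpha n}_S\le c\norm n$ for all $n\in T^\perp$ and $\alpha\in\steps$. For every $w\in\cX$,
\[
\norm{J_\alpha w}_S\le\rho(J_\alpha)\norm{\Pi w}_S+c\norm{w-\Pi w}\,.
\]
Since $J_\alpha w\in T$, the norm $w\mapsto\norm{\Pi w}_S+(c/\varepsilon)\norm{w-\Pi w}$ has the required property.
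\end{proof}

\subsection{Proof of Theorem~\ref{thm:PGD}}\label{app:PGD}
\begin{proof}
Take $\cA_k:=\cA_{\alpha_k}$ and $X_*:=D\psi(u^*)$. Assumption~\ref{ass:basic}(i) holds by Lemma~\ref{lem:smooth}, and (ii) by \eqref{eq:opt} and \eqref{eq:common}. The continuous function $\alpha\mapsto\rho(J_\alpha)$ is less than $1$ on the compact interval $\steps$, so $\rho_*<1$. Letting $\varepsilon\to0$ in Lemma~\ref{lem:norm} gives $\bar\rho\le\rho_*$, which proves Assumption~\ref{ass:basic}(iii).

The derivative in Lemma~\ref{lem:smooth} is uniformly continuous on the compact set $V\times\steps$. Hence the maps $D\cA_k$ are equicontinuous, and under Assumption~\ref{ass:lip} they are uniformly Lipschitz. Corollary~\ref{cor:local} applies. It keeps $(\xk,u^*)$ in the interior of $V$, so by the chain rule $D\xk(u^*)$ exists and satisfies \eqref{eq:DR}. Both conclusions follow.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:APG}}\label{app:APG}
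\begin{proof}
Take $\cA_k:=\cA_{\alpha_k,\beta_k}$ on $\cX\times\cX$. The linear maps $z\mapsto(1+\beta)x_1-\beta x_2$ send $z^*$ to $x^*$ and have norm at most $3$. So the $\cA_k$ inherit from the $\cA_{\alpha_k}$ a common neighbourhood of smoothness, equicontinuous derivatives and, under Assumption~\ref{ass:lip}, uniformly Lipschitz derivatives. They all fix $(\psi(u),\psi(u))$, which gives Assumption~\ref{ass:basic}(ii) with $X_*=(D\psi(u^*),D\psi(u^*))$. Since $J_{\alpha_k,\beta_k}\to J_{\alpha_*,\beta_*}$, Remark~\ref{rem:rho} and Corollary~\ref{cor:local} give the theorem once we show $\rho_*<1$.

Let $\mu\neq0$ be an eigenvalue of $J_{\alpha_*,\beta_*}$. Its eigenvector has the form $(\mu w,w)$ with $w\ne0$ and $((1+\beta_*)\mu-\beta_*)J_{\alpha_*}w=\mu^2w$. Hence $J_{\alpha_*}w=bw$ for some $b$, and $\mu$ is a root of
\[
p(s):=s^2-(1+\beta_*)\,b\,s+\beta_*b\,.
\]
By Lemma~\ref{lem:norm} and \eqref{eq:stable}, $b$ is real and
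\[
|\beta_*b|<1\,,\qquad p(1)=1-b>0\,,\qquad p(-1)=1+(1+2\beta_*)b>0\,.
\]
The product of the roots is $\beta_*b$, so one root has modulus less than $1$. If the roots are not real, they have equal moduli. If they are real, then $p\le0$ on the closed interval between them, which therefore contains neither $1$ nor $-1$. In both cases $|\mu|<1$.
\end{proof}

\end{document}
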